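# Almost all agents may have to be deleted from a capacitated roommates market with parallel contracts

Claude

*Autonomous unpublished manuscript*

## Abstract

A stable roommates instance with $n$ agents becomes solvable after at most $n/3$ of them are deleted, and the optimal number of deletions is the number of odd cycles in a stable partition. Bérczi, Csáji and Király showed that with capacities the optimum is NP-hard to compute. We show that if agents have capacities and a pair of agents may sign several contracts, then it can be impossible to keep more than a bounded number of agents.

For every $n$, we construct a market with $n$ agents of capacity $110$ and $37$ contracts between any two of them, in which no set of at least $31\,000$ agents admits a stable matching. Yet each such set has a stable half-matching with a single odd cycle, and becomes solvable when one capacity is lowered by one. With capacities and numbers of parallel contracts below $4n$, we construct markets in which only two agents can be kept, which is best possible. With polynomially large capacities and numbers of parallel contracts, it is NP-hard to tell markets in which only two agents can be kept from those in which $n^\varepsilon$ deletions suffice.

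These statements need parallel contracts: in simple graphs, the number of agents that can be kept tends to infinity with $n$. With large capacities, two contracts per pair can already force $(n-1)/2$ deletions.

## 1 Introduction

Since the work of Gale and Shapley [9], it has been known that a non-bipartite market may have no stable matching. One remedy is to exclude some agents. In the classical roommates problem this works well: a best set to exclude is easy to find, and at least two thirds of the agents remain.

This paper asks how far the remedy extends to agents with capacities. We work in the *stable multiple activities* model of Cechlárová and Fleiner [4]. Agents are the vertices of a multigraph and possible contracts are its edges. Each agent has one capacity and one strict ranking of its contracts. For deciding whether a stable matching exists, this model reduces to the roommates problem [4]. However, the reduction splits agents and adds auxiliary ones, so it does not preserve vertex deletion.

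**Previous work.** Tan [15] introduced stable partitions and showed that their odd cycles (of length at least three) are the only obstacle to solvability. He also found a minimum set of agents whose deletion leaves a solvable instance [14]. It consists of one agent from each odd cycle, and hence has size at most $n/3$. Bérczi, Csáji and Király [2] gave a short proof of its optimality. For simple graphs with capacities, they observed that a minimum total decrease of capacities can be found in polynomial time, and proved that minimum vertex deletion is NP-hard with capacities at most three. This does not determine how many agents may have to be deleted.

Chen and Schlotter [5] classified further control problems with unit capacities. Stable partitions were extended to capacitated models by Biró and Fleiner [3], Fleiner [7], and Glitzner and Manlove [12]. Repairs by small changes of capacity are studied in [6, 11, 12]. In capacitated matching games, where utility is transferable, Gerstbrein, Sanità and Verberk [10] showed that minimum vertex deletion is NP-hard to approximate within $n^{1-\varepsilon}$. We know of no earlier family of multiple activities instances in which the fraction of agents that can be kept tends to zero.

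**Our results.** Our main result, Theorem 4, is an instance with $n$ agents, all capacities $110$, and $37$ edges between any two agents, from which more than $n-31\,000$ agents must be deleted. For $n\ge 31\,000$, the instance has a stable half-matching whose only fractional edges form a triangle, and it can be repaired by removing one unit of capacity. With unit capacities, the number of odd cycles, the minimum decrease of capacity and the minimum number of deletions coincide. Here they are $1$, $1$ and $n-O(1)$.

Once capacities and edge multiplicities may grow linearly with $n$, we obtain the exact worst case: $n-2$ deletions can be necessary (Theorem 8). When they may grow polynomially, it is NP-hard to decide whether even three agents can be kept. In fact, it is NP-hard to distinguish an optimum of at most $n^\varepsilon$ deletions from an optimum of $n-2$ (Theorem 9).

Unlike the instances of [2], ours have parallel edges. This cannot be avoided, since a sufficiently large instance on a simple graph has a solvable subinstance with at least any prescribed number of agents (Theorem 13). With double edges and capacities equal to $n$, the bound $n/3$ already fails (Theorem 14).

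Section 2 collects definitions and three standard lemmas. Section 3 treats constant capacities, Section 4 growing capacities, and Section 5 the role of parallel edges.

## 2 Preliminaries

**Basic notation.** We write $[n]=\{1,\dots,n\}$ and $[0]=\emptyset$. Graphs are finite and loopless, and may have parallel edges. The *multiplicity* of a graph is the largest number of edges joining the same two vertices. For an edge set $F$, the edges of $F$ incident to $v$ form the set $F(v)$. Our reduction starts from the following NP-complete problem [8].

> **VERTEX-COVER**
> **Input:** A simple graph $H$ and a positive integer $k\le |V(H)|$.
> **Question:** Is there a set of $k$ vertices meeting every edge of $H$?

**Stable matchings.** An *instance* $I$ consists of a graph $G=(V,E)$ and, for each agent $v\in V$, a positive integer capacity $q(v)$ and a strict order $>_v$ on $E(v)$.

A *half-matching* is a function $x\colon E\to\{0,\frac12,1\}$ with $x(E(v))\le q(v)$ for all $v$. The agent $v$ is *saturated* if equality holds. An edge $e\in E(v)$ is *dominated at $v$* if $v$ is saturated and $f\ge_v e$ for every $f\in E(v)$ with $x(f)>0$. The half-matching is *stable* if every edge with $x(e)<1$ is dominated at one of its endpoints. A *stable $q$-matching* is an edge set whose characteristic vector is a stable half-matching. An instance that has one is *solvable*.

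For $X\subseteq V$, let $I[X]$ be the instance induced by $X$, with the same capacities and the restricted orders. We call $X$ *solvable* if $I[X]$ is solvable. In the terminology of [2], $V\setminus X$ is then *removable*. Let $\sigma(I)$ be the largest size of a solvable set, so that the minimum number of deletions is $|V|-\sigma(I)$.

Any two agents $u,v$ form a solvable set. Indeed, if $q(u)\le q(v)$, take the $q(u)$ edges between them that $u$ likes best, or all of these edges if there are fewer.

The first lemma is well known; see [1] for unit capacities.

**Lemma 1.** *If all orders $>_v$ are restrictions of one linear order on $E$, then the instance is solvable.*

*Proof.* Scan the edges from best to worst, and take an edge whenever both endpoints are unsaturated. A skipped edge is dominated at an endpoint that was already saturated. ∎

Call $F\subseteq E$ *initial* if every agent prefers each of its edges in $F$ to each of its edges outside $F$.

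**Lemma 2.** *Let $F$ be an initial set of an instance $I$.*

*(a) If $I$ is solvable, then so is its restriction to the edges of $F$.*

*(b) If $|F(v)|<q(v)$ for all $v$, then $I$ is solvable if and only if the instance with edge set $E\setminus F$ and capacities $q(v)-|F(v)|$ is solvable.*

*Proof.* Let $M$ be a stable $q$-matching. If $e\in F\setminus M$ is dominated at $v$, then $M(v)\subseteq F$. Hence $M\cap F$ is stable in the restriction, which proves (a).

Under the assumption of (b), no such edge $e$ can exist, so every stable $q$-matching contains $F$. A set $M\supseteq F$ respects the capacities and dominates a given edge of $E\setminus F$ exactly when $M\setminus F$ does so under the reduced capacities. ∎

Our certificate of unsolvability is due to Tan [15] for unit capacities; see [3, 7, 12] for capacitated versions. We include a proof, which is a weighted form of the counting argument in [2].

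**Lemma 3.** *If $x$ is a stable half-matching and the edges with $x(e)=\frac12$ contain an odd cycle, then the instance is not solvable.*

*Proof.* Suppose that $M$ is a stable $q$-matching. Call $e$ *positive* if $e\in M$ and $x(e)<1$, and *negative* if $e\notin M$ and $x(e)>0$. Give $e$ the weight $|\chi_M(e)-x(e)|$. Let $P(v)$ and $N(v)$ be the total weights of the positive and of the negative edges at $v$.

Charge each positive edge to one endpoint where $x$ dominates it, and each negative edge to one endpoint where $M$ dominates it. No agent $v$ is charged with both a positive edge $e$ and a negative edge $f$, since this would give $f\ge_v e$ and $e\ge_v f$.

If $v$ is charged with a positive edge, then $x$ saturates $v$, so $P(v)\le N(v)$. If $v$ is charged with a negative edge, then $M$ saturates $v$, so $N(v)\le P(v)$. Thus the weight charged to $v$ is always at most $(P(v)+N(v))/2$. Both quantities sum over $v$ to the total weight, so equality holds for every $v$.

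Consequently, the agents with $P(v)+N(v)>0$ are of two kinds: those charged with exactly their positive edges, and those charged with exactly their negative edges. An edge of nonzero weight is charged to just one endpoint, so its endpoints are of different kinds. These edges therefore form a bipartite graph. They include all edges with $x(e)=\frac12$, a contradiction. ∎

## 3 Constant capacities

We define an instance $I_n$ on the agent set $[n]$. Every capacity is $110$. Any two agents are joined by

- $14$ edges of type $A$,
- $19$ edges of type $B$,
- $4$ edges of type $C$.

The edges of one type between two given agents form a *bundle*. Each bundle has a fixed internal order that both endpoints use. We say that $u$ is *earlier* than $v$, and $v$ is *later* than $u$, if $u<v$. Every agent ranks its edges in four groups:

$$
A\text{-edges}\;>\;C\text{-edges to later agents}\;>\;B\text{-edges}\;>\;C\text{-edges to earlier agents}.
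$$

Within each group, bundles are ranked by increasing index of the other endpoint.

**Theorem 4.** *Let $X\subseteq[n]$ with $|X|\ge 31\,000$. Then $I_n[X]$ is not solvable, and hence $\sigma(I_n)<31\,000$ for every $n$. Moreover, $I_n[X]$ has a stable half-matching whose fractional edges form a single triangle, and it becomes solvable if the capacity of one suitable agent is lowered to $109$.*

The $A$-edges follow a master list and are allocated greedily. If $14$ divided the capacity, the agents would split into closed groups of equal size. With capacity $110$, the process instead settles into a pattern that leaves the last four agents with about $14$, $28$, $42$ and $56$ free units. The edges of types $B$ and $C$ then create a fractional triangle among these agents.

*Proof.* The construction depends only on the relative order of the agents. Thus $I_n[X]$ is isomorphic to $I_m$, where $m=|X|\ge31\,000$, and it suffices to consider $I_m$.

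We first describe the greedy process on the infinite agent set $\{1,2,\dots\}$, counting $A$-edges in pairs. Each agent $v$ has $55$ *slots*, with labels $1,\dots,55$. Its slot with label $\ell$ points to the agent $v+\lceil \ell/7\rceil$. Define recursively

$$
L_v=\bigl\{\ell\in[55]\;:\;v>\lceil\ell/7\rceil\ \text{ and }\ r_{v-\lceil\ell/7\rceil}\ge\ell\bigr\},
\qquad r_v=55-|L_v|.
$$

We say that $v$ *uses* its slots $1,\dots,r_v$. Then $L_v$ is the set of labels of the used slots pointing to $v$, and no two of these slots have the same label. Call $v$ *regular* if $L_v=\{1,\dots,|L_v|\}$.

**Claim 5.** *At most $700$ agents are not regular.*

*Proof.* Give a slot with label $\ell$ the weight $28-\ell$. The labels $1,\dots,t$ have total weight
$$f(t)=\frac{t(55-t)}2 .$$
Hence the slots used by $v$ weigh $f(r_v)$ in total, and $f(r_v)=f(|L_v|)$.

The used slots pointing to $v$ have $|L_v|$ distinct labels. Since weights strictly decrease with the label, these slots weigh $f(|L_v|)-\delta_v$ in total, where $\delta_v$ is a nonnegative integer that vanishes exactly when $v$ is regular.

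Thus $\delta_v$ is the weight leaving $v$ minus the weight entering $v$. For any $N$, it follows that $\sum_{v\le N}\delta_v$ is the total weight of the used slots that start in $[N]$ and point beyond $N$. At most $\lceil\ell/7\rceil$ of these slots have label $\ell$, and labels above $28$ have negative weight. Therefore
$$
\sum_{v\le N}\delta_v\le\sum_{\ell=1}^{28}\lceil\ell/7\rceil(28-\ell)=168+2\cdot119+3\cdot70+4\cdot21=700 .
$$
As $N$ is arbitrary, the claim follows. ◇

**Claim 6.** *We have $r_v\in\{27,28\}$ for every $v>30\,800$.*

*Proof.* If $u=v+\lceil\ell/7\rceil$ is regular, then
$$
r_v\ge\ell\iff\ell\in L_u\iff|L_u|\ge\ell\iff r_u\le55-\ell .
$$
Taking $\ell=27,28,29$ gives the following equivalences. Each is valid when the agent on its right-hand side is regular.

$$r_v\le26\iff r_{v+4}\ge29,\tag{1}$$
$$r_v\ge28\iff r_{v+4}\le27,\tag{2}$$
$$r_v\ge29\iff r_{v+5}\le26.\tag{3}$$

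Suppose that $v+1,\dots,v+36$ are regular. Applying (2) nine times shows that exactly one of $r_v$ and $r_{v+36}$ is at least $28$. On the other hand, (1) and (3) show that each of the properties $r\le26$ and $r\ge29$ is preserved by a step of length $9$ within this range. So if $r_v$ had either property, then $r_{v+36}$ would have the same one, which is impossible. Hence $r_v\in\{27,28\}$.

By Claim 5, one of the $701$ intervals $\{44t+1,\dots,44t+44\}$ with $0\le t\le700$ consists of regular agents. Let $u\le30\,801$ be its first element. By the previous paragraph, $r_u,\dots,r_{u+7}\in\{27,28\}$.

Finally, suppose that $r_{v-8},\dots,r_{v-1}\in\{27,28\}$. Every slot pointing to $v$ belongs to one of these eight agents, so $[27]\subseteq L_v\subseteq[28]$. Thus $r_v\in\{27,28\}$, and the claim follows by induction. ◇

We now construct a half-matching $x$ of $I_m$. Edges that are not mentioned get the value $0$.

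*Edges of type $A$.* For each agent $v$, set $x=1$ on its best $2r_v$ edges of type $A$ to later agents, or on all such edges if there are fewer. Slot $\ell$ corresponds to positions $2\ell-1$ and $2\ell$ of this list. Hence $v$ receives exactly $2|L_v|=110-2r_v$ edges from earlier agents.

An agent $v\le m-8$ has at least $112$ edges of type $A$ to later agents. An agent with $m-7\le v\le m-4$ has at least $56$, and $2r_v\le56$ by Claim 6. So every agent $v\le m-4$ is saturated.

Write $a,b,c,d$ for the agents $m-3,m-2,m-1,m$. By Claim 6, all $A$-edges among them have value $1$. Such an agent $v$ has free capacity $2r_v-14(m-v)$. For $a,b,c,d$, this lies in
$$\{12,14\},\quad\{26,28\},\quad\{40,42\},\quad\{54,56\},$$
respectively.

*Edges of types $B$ and $C$.* Denote the bundles between $u$ and $v$ by $B_{uv}$ and $C_{uv}$. Set $x=1$ on all edges of $C_{ad}$, $C_{bd}$, $C_{cd}$ and $B_{cd}$. This takes $31$ units from $d$, which stays unsaturated. The free capacities of $a,b,c$ are now
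$$\alpha\in\{8,10\},\qquad\beta\in\{22,24\},\qquad\gamma\in\{17,19\}.$$
We prescribe the following totals:
$$
\begin{aligned}
x(B_{ab})&=(\alpha+\beta-\gamma)/2\in[5.5,\ 8.5],\\
x(B_{bc})&=(\beta+\gamma-\alpha)/2\in[14.5,\ 17.5],\\
x(C_{ac})&=(\alpha+\gamma-\beta)/2\in[0.5,\ 3.5].
\end{aligned}
$$
Each total is smaller than the size of its bundle. Each is half of an odd integer, because $\alpha+\beta+\gamma$ is odd. We fill these three bundles from the top, with edges of value $1$ followed by one edge of value $\frac12$. This saturates $a$, $b$ and $c$, and the three fractional edges form a triangle.

**Claim 7.** *The half-matching $x$ is stable.*

*Proof.* Let $e$ be an edge with $x(e)<1$, and let $v$ be its earlier endpoint. If $v\le m-4$, then $v$ is saturated by $A$-edges to earlier agents and by an initial segment of its $A$-edges to later agents. It prefers all of these to $e$, so $e$ is dominated at $v$.

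Otherwise $e$ has type $B$ or $C$ and joins two of $a,b,c,d$. The agents $a,b,c$ rank the relevant bundles as follows:
$$
\begin{aligned}
a:&\quad C_{ab}>C_{ac}>C_{ad}>\boxed{B_{ab}}>B_{ac}>B_{ad},\\
b:&\quad C_{bc}>C_{bd}>B_{ab}>\boxed{B_{bc}}>B_{bd}>C_{ab},\\
c:&\quad C_{cd}>B_{ac}>B_{bc}>B_{cd}>\boxed{C_{ac}}>C_{bc}.
\end{aligned}
$$
In each row, the agent's worst edge of positive value is the fractional edge of the boxed bundle. That edge and all edges after it are dominated at the agent. This covers every edge of value less than $1$ in
$$B_{ab},\ B_{ac},\ B_{ad},\ B_{bc},\ B_{bd},\ C_{ab},\ C_{ac},\ C_{bc}.$$
All edges of the other four bundles have value $1$. ◇

By Claim 7 and Lemma 3, $I_m$ is not solvable.

For the last assertion, lower $q(a)$ to $109$. Round the two fractional edges at $a$ down and the third one up. All agents other than $d$ remain saturated, and the set of edges of positive value only shrinks. Hence every dominated edge remains dominated. Every edge that now has value $0$ had value less than $1$ before, so the rounded matching is stable. ∎

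## 4 Growing capacities

### 4.1 Instances in which only two agents can be kept

Any two agents form a solvable set. The next theorem shows that no more can be guaranteed when capacities and multiplicities may be linear in $n$. It applies, for example, to $p_i=4n-3-2i$, in which case both are smaller than $4n$.

**Theorem 8.** *Let $n\ge3$, and let $p_1>\dots>p_n$ be odd positive integers with $p_1<p_{n-1}+p_n$. There is an instance $I$ on $[n]$ with capacities $q(i)=p_i$ and multiplicity at most $p_1$ such that $\sigma(I)=2$. It can be constructed in time polynomial in $n$ and $p_1$.*

*Proof.* For distinct agents $u,v,w$, let
$$t(uv,w)=\frac{p_u+p_v-p_w+1}{2}.$$
This is an integer between $1$ and $p_1$. For a fixed pair $uv$, it is strictly increasing in $w$.

We start with no edges and process the triples $u<v<w$ in increasing order of $2^u+2^v+2^w$. New edges are always appended to the ends of the preference lists. For a triple $u<v<w$, we do the following.

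1. Add edges until the pairs $uv$, $uw$ and $vw$ are joined by exactly $t(uv,w)-1$, $t(uw,v)-1$ and $t(vw,u)-1$ edges, respectively.
2. Add one *closing edge* to each of the three pairs. The closing edges are ranked cyclically: $uv>_u uw$, $\ vw>_v uv$ and $uw>_w vw$.

The triples containing a given pair are processed in increasing order of their third element. As $t$ is strictly increasing in that element, Step 1 never finds too many edges already present. The resulting multiplicity is at most $p_1$.

Let $X$ be a set of at least three agents, and let $u<v<w$ be its three smallest elements. Let $F$ consist of the edges of $I[X]$ that were created up to and including the processing of $\{u,v,w\}$. Then $F$ is initial. Every triple processed by then lies in $[w]$, so every edge of $F$ lies within $X\cap[w]=\{u,v,w\}$.

Give value $\frac12$ to the three closing edges of $\{u,v,w\}$, and value $1$ to the other edges of $F$. The total at $u$ is
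$$t(uv,w)+t(uw,v)-1=p_u,$$
and likewise $v$ and $w$ are saturated. Each of the three fractional edges is the worst edge of $F$ for one of its endpoints, and is dominated there. So this is a stable half-matching on $F$ with a fractional triangle. By Lemmas 3 and 2(a), $X$ is not solvable. ∎

### 4.2 Hardness of keeping three agents

We next combine copies of the previous construction, one for each size of the set of remaining agents. For one particular size, we substitute a gadget that encodes a vertex cover problem.

**Theorem 9.** *Fix $0<\varepsilon<1$. For instances with $n$ agents, and with capacities and multiplicity $O(n^3)$, it is NP-hard to distinguish between $\sigma(I)\ge\max\{3,\,n-n^\varepsilon\}$ and $\sigma(I)=2$.*

*Proof.* Let $(H,k)$ be an instance of VERTEX-COVER in which $H$ has at least one edge, and put $K=(k+1)^{\lceil1/\varepsilon\rceil}$. The agents are the vertices of $H$ together with, for every edge of $H$, $K$ disjoint triples of new agents called *helpers*. Identify the agents with $[n]$. Then $n\ge8$, $k\le n^\varepsilon$ and $n-k\ge3$.

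Set
$$q(i)=18n^3+6n+1-2i .$$
For $2\le s\le n$, let $T_s$ be the largest even integer not exceeding $18n^3/(s-1)$, and let
$$p^s_i=q(i)-(s-1)T_s .$$
We have $0\le18n^3-(s-1)T_s<2n$. So for fixed $s$, the numbers $p^s_i$ are odd, decrease in steps of two, and lie strictly between $4n$ and $8n$. In particular, they satisfy the assumptions of Theorem 8. For $s\ge3$, we also have
$$
T_{s-1}-T_s>\frac{18n^3}{(s-1)(s-2)}-2\ge16n.\tag{4}
$$

For $3\le s\le n$, we define an instance $J_s$ on $[n]$ with capacities $p^s$ and multiplicity at most $8n$. If $s\ne n-k$, let $J_s$ be the instance given by Theorem 8. For $s=n-k$, write $p=p^s$, and add the following edges for every helper triple $\{a,b,c\}$ belonging to an edge $uv$ of $H$.

- Each of $a,b,c$ is joined to each of $u,v$ by two edges.
- The pair $ab$ is joined by $(p_a+p_b-p_c-3)/2$ edges, and the pairs $ac$ and $bc$ symmetrically. This number is a positive integer, since $p_a+p_b-p_c$ is odd and exceeds $2n$.
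- One edge on each of $ab$, $ac$ and $bc$ is called closing. Each helper ranks its two closing edges last, cyclically as in the proof of Theorem 8.

All other preferences in $J_{n-k}$ are arbitrary.

**Claim 10.** *The instance $J_{n-k}$ has a solvable set of size $n-k$ if and only if $H$ has a vertex cover of size $k$.*

*Proof.* In $J_{n-k}$, every vertex of $H$ has degree less than $2n$, which is below its capacity. Every helper $a$ has degree exactly $p_a+1$. Call a helper triple *active* in a set $X$ if $X$ contains the triple and both endpoints of its edge. In $J_{n-k}[X]$, an agent outside the active triples has degree at most its capacity.

If no triple is active, then the set of all edges of $J_{n-k}[X]$ is a stable $p$-matching. Otherwise, give value $\frac12$ to the closing edges of the active triples and value $1$ to all other edges. The helpers in active triples are saturated, and each fractional edge is the worst edge of one of them. This half-matching is stable, so $X$ is not solvable by Lemma 3.

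Deleting a vertex cover of size $k$ leaves no active triple. If there is no such cover, then any $k$ deleted agents miss both endpoints of some edge. As $K>k$, they also miss one of its helper triples, which is then active. ◇

The instance $I$ has capacities $q$, and its edge set is the disjoint union of the layers
$$F_n,\ J_n,\ F_{n-1},\ J_{n-1},\ \dots,\ F_3,\ J_3,\ F_2 .$$
Every agent ranks the layers in this order. The layer $F_s$ adds just enough edges to bring the total number of edges between every two agents to $T_s$. By (4), this is possible, and each $F_{s-1}$ has at least $8n$ edges between any two agents. Within $F_s$, all agents follow one common linear order. The instance has $O(n^5)$ edges and can be built in polynomial time.

**Claim 11.** *A set $X$ of size $s\ge3$ is solvable in $I$ if and only if it is solvable in $J_s$.*

*Proof.* In $I[X]$, the layers before $J_s$ form an initial set in which each agent $i$ has degree $(s-1)T_s<q(i)$. By Lemma 2(b), we may discard these layers and use the capacities $p^s$. The edges of $J_s[X]$ are now initial, so Lemma 2(a) gives the forward implication.

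Conversely, start with a stable $p^s$-matching of $J_s[X]$. Scan the edges of $F_{s-1}$ within $X$ in their common order, and add an edge whenever both endpoints are unsaturated. Dominated edges of $J_s[X]$ stay dominated, and skipped edges of $F_{s-1}$ are dominated as in Lemma 1.

At the end, at most one agent is unsaturated. Indeed, two unsaturated agents would share at least $8n$ chosen edges, which exceeds their capacities. Hence every edge of a later layer has a saturated endpoint and is dominated there. ◇

By Claim 11 and Theorem 8, a solvable set of at least three agents in $I$ must have size $n-k$. By Claim 10, we get $\sigma(I)=n-k$ if $H$ has a vertex cover of size $k$, and $\sigma(I)=2$ otherwise. ∎

Keeping two arbitrary agents approximates $\sigma(I)$ within a factor of $n/2$. Taking $\varepsilon=\frac12$ in Theorem 9 gives a gap of $(n-\sqrt n)/2$, so this is asymptotically optimal.

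**Corollary 12.** *For instances with arbitrary capacities and parallel edges, and any fixed $0<\delta<\frac12$, it is NP-hard to approximate $\sigma(I)$ within a factor of $(\frac12-\delta)n$.*

## 5 Few parallel edges

We finally show that Theorems 4 and 8 have no counterpart in simple graphs. We say that agents $1,\dots,m$ have *circular preferences* if each agent $v$ ranks the others in the order $v+1,v+2,\dots,v+m-1$, with indices taken modulo $m$. Circular preferences remain circular on every subset of the agents.

**Theorem 13.** *For every $k$ there is an $n_0$ such that every instance $I$ on a simple graph with at least $n_0$ agents, with arbitrary capacities, has $\sigma(I)\ge k$.*

*Proof.* Any $k$ agents of capacity at least $k-1$ form a solvable set, since all edges among them can be taken. So we may assume that all but $k-1$ agents have capacity at most $k-2$.

Fix a linear order of the agents. For large $n_0$, the pigeonhole principle and Ramsey's theorem for pairs and triples [13] give agents $1,\dots,k+1$ with a common capacity $c\le k-2$ that form either an independent set or a clique with the following property. For $u<v<w$, how each of the three agents ranks the other two does not depend on the choice of the triple.

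An independent set is solvable, so consider the clique. After reversing the order if necessary, every agent prefers later agents to earlier ones. The later agents are ranked either by increasing index in all lists or by decreasing index in all lists. The same holds for the earlier agents.

Suppose that the later agents are ranked by decreasing index. Order the edges by decreasing later endpoint, breaking ties by the preferences of that endpoint. This order agrees with all lists, so Lemma 1 applies. If the earlier agents are ranked by decreasing index, the same argument works with the earlier endpoint in place of the later one.

In the remaining case, the preferences are circular. Keep $m\in\{k,k+1\}$ of the agents, with $m-c$ odd, and let $j=(m-c+1)/2$. Match each $v$ with $v+j,\dots,v+m-j$. This relation is symmetric and gives every agent exactly $c$ partners. Any other edge joins some $v$ to $v+t$ with $m-j<t<m$, and is dominated at $v$. ∎

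With two edges between each pair, almost half of the agents may already have to be deleted.

**Theorem 14.** *Let $h\ge2$ and $n=2^h-1$. There is an instance $I$ with $n$ agents, all capacities equal to $n$, and multiplicity two, such that $\sigma(I)\le(n+1)/2$.*

*Proof.* Join every two agents by a red and a blue edge. Each agent ranks its red edges first, in any order, and then its blue edges according to circular preferences.

Let $X$ be a set of $m$ agents with $2^{h-1}<m<2^h$, and relabel them $1,\dots,m$ in increasing order. By Lemma 2(b), we may discard the red edges and use the capacity $n-(m-1)=2^h-m$.

Put $j=m-2^{h-1}$, so that $1\le j<m/2$. Give the blue edge joining $v$ and $v+t$ the value $1$ if $j<t<m-j$, the value $\frac12$ if $t\in\{j,m-j\}$, and the value $0$ otherwise. Every agent has total $m-2j=2^h-m$ and is saturated. An edge of value less than $1$ joins some $v$ to $v+t$ with $m-j\le t<m$, and is dominated at $v$. So this half-matching is stable.

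Its fractional edges form cycles of length
$$\frac m{\gcd(m,j)}=\frac m{\gcd(m,2^{h-1})}.$$
This is the odd part of $m$, and it is at least three because $m$ is not a power of two. By Lemma 3, $X$ is not solvable. ∎

**Remark 15.** The bound in Theorem 13 grows very slowly. We do not know whether a constant fraction of the agents can always be kept in simple graphs with unbounded capacities. Nor do we know the smallest multiplicity for which $\sigma$ can stay bounded as $n$ grows. By Theorems 4 and 13, it lies between $2$ and $37$.
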